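\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}

\title{Discrete Compound Poisson Point Processes:\\
Short Proofs of the Characterization and Oracle Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short elementary proof of the theorem of Zhang and Wu
[J.~Inequal.~Appl.~(2019), 312] that five postulates force a point process to
have discrete compound Poisson counts. On small sets the generating function
lies between two powers of the void probability, and multiplying these
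inequalities proves the theorem. Next, we show that the concentration inequality
stated in the same paper is false for every non-degenerate jump distribution.
Its application survives: we prove the oracle inequalities for weighted Lasso
negative binomial and Poisson regression by one direct computation, with smaller
constants and under a weaker condition.
\end{abstract}

\section{Introduction}

Deriving the law of a count from qualitative postulates is an old problem.
\citet{CR36} treated the Poisson law, and \citet{JRA50}, \citet{Aczel52} and
\citet{Prekopa57} allowed several points to occur together, which leads to
discrete compound Poisson (DCP) laws. Theorem~2.1 of \citet{ZW19} extends the
postulates of Copeland and Regan to DCP point processes on $\R^d$. This
characterization is our main subject.

The proof of Zhang and Wu reparametrizes boxes by means of Pareto minimal
points, derives a system of differential equations, solves it by a matrix
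exponential, and passes from boxes to more general sets with a lemma of Copeland
and Regan. Another route goes through the structure theory of completely random
measures; see \citet{Kingman67} and, closest to the present note, the generating
function argument in Sect.~2.4 of \citet{DVJ03}. That theory represents the
logarithm of the generating function by one measure for each jump size, using
the L\'evy--Khinchine formula or limits of sums over ever finer partitions. One
must then still show that these measures are proportional.

We keep two classical ingredients: generating functions multiply over disjoint
sets, and a set can be cut into small pieces. The simplification is to write the
postulates on small sets as a two-sided inequality whose three members are all
multiplicative. It then passes unchanged to large sets. There is no differential
equation to solve, no sum of errors to estimate and no L\'evy measure to
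construct, and boxes play no special role.

Zhang and Wu also state a concentration inequality (their Theorem~3.1) and two
oracle inequalities (their Theorems~4.1 and~4.2). The first cannot be proved,
because it is false. For the other two we give a short proof that does not
depend on it. The existing proofs follow the pattern of Theorem~3.1 in
\citet{HSYYZ13}; see also \citet{HZ12} and \citet{ZJ17}. They arrive at an
inequality of the form $te^{-ct}\le\tau$ and need a convexity argument along a
ray to exclude its large solutions. We use instead the self-concordance bound of
\citet{Bach10}, in the rational form employed by \citet{FACF20}, and arrive at
the linear inequality $t\le\tau(1+t)$.

Section~\ref{sec2} states the characterization. Section~\ref{sec3} contains the
counterexample and a valid bound for negative binomial (NB) variables, and
Sect.~\ref{sec4} applies this bound to the weighted Lasso. The characterization
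is proved in Sect.~\ref{sec5}, which can be read directly after
Sect.~\ref{sec2}. No result of \citet{ZW19} is used in any proof.

\section{Discrete compound Poisson point processes}\label{sec2}

\subsection{Definition and preliminaries}

\begin{definition}
Let $\lambda\ge0$, and let $\alpha_1,\alpha_2,\ldots\ge0$ have sum $1$. We write
$Y\sim\operatorname{DCP}(\alpha_1\lambda,\alpha_2\lambda,\ldots)$ if
\[
\E z^Y=e^{-\lambda(1-g(z))}\quad(0\le z<1),\qquad\text{where }
g(z):=\sum_{k\ge1}\alpha_kz^k .
\]
We call $(\alpha_k)$ the jump distribution.
\end{definition}

Equivalently, $Y$ has the law of $\sum_kkN_k$, where the $N_k$ are independent
Poisson variables with means $\alpha_k\lambda$.

Let $m$ be Lebesgue measure on $\R^d$, and let $\mathcal A_0$ be the class of
measurable sets of finite measure. For a point process $N$, which may have
multiple points, the object of interest is $P_k(A)=P(N(A)=k)$. On $\mathcal A_0$
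we need only these numbers and not the process.

\subsection{The characterization}

Limits as $m(A)\to0$ are taken over sets of positive measure.

\begin{theorem}[\citealp{ZW19}, Theorem~2.1]\label{thm:char}
Let the numbers $P_k(A)\ge0$ $(k\ge0,\ A\in\mathcal A_0)$ satisfy:
\begin{enumerate}
\item $P_k(A)>0$ whenever $m(A)>0$;
\item $\sum_{k\ge0}P_k(A)=1$;
\item $P_k(A\cup B)=\sum_{i=0}^kP_{k-i}(A)P_i(B)$ for disjoint $A,B$;
\item $S_1(A):=\sum_{k\ge1}P_k(A)\to0$ as $m(A)\to0$;
\item for each $k\ge1$, $P_k(A)/S_1(A)\to\alpha_k$ as $m(A)\to0$, and
$\sum_{k\ge1}\alpha_k=1$.
\end{enumerate}
Then there is a countably additive measure $\nu$ on $\R^d$, absolutely
continuous with respect to $m$, such that for all $k\ge0$ and $A\in\mathcal A_0$
\begin{equation}\label{eq:pmf}
P_k(A)=e^{-\nu(A)}\sum_{s_1+2s_2+\cdots+ks_k=k}
\frac{\alpha_1^{s_1}\cdots\alpha_k^{s_k}}{s_1!\cdots s_k!}\,
\nu(A)^{s_1+\cdots+s_k},
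\end{equation}
the sum being over non-negative integers $s_j$. If $P_k(A)=P(N(A)=k)$ for a
point process $N$, then \eqref{eq:pmf} holds for every measurable $A$, with the
right side read as $0$ when $\nu(A)=\infty$.
\end{theorem}

With $G_A(z):=\sum_{k\ge0}P_k(A)z^k$, the substance of the theorem is the
identity
\begin{equation}\label{eq:key}
G_A(z)=P_0(A)^{1-g(z)}\qquad(0\le z<1).
\end{equation}
Step~1 of the proof in the Appendix establishes it. The other two steps check
that $-\log P_0$ is a measure and read off the coefficients.

\section{Concentration inequalities}\label{sec3}

Let $Y\sim\operatorname{DCP}(\alpha_1\lambda,\alpha_2\lambda,\ldots)$, put
$\kappa_j:=\sum_kk^j\alpha_k$, and assume $\kappa_1<\infty$. Applied to an
indicator function, Theorem~3.1 of \citet{ZW19} asserts that
\begin{equation}\label{eq:false}
P\Bigl(Y\ge\kappa_1\bigl(\lambda+\sqrt{2y\lambda}+y/3\bigr)\Bigr)\le e^{-y}
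\qquad(\lambda,y>0).
\end{equation}
Take $\lambda=1$, $\alpha_1=0.99$, $\alpha_{100}=0.01$ and $y=8$. Then
$\kappa_1=1.99$ and the threshold is below $16$. The left side is therefore at
least $P(N_{100}\ge1)=1-e^{-0.01}>0.009$, whereas $e^{-8}<0.001$. The failure is
not peculiar to this example.

\begin{proposition}
If \eqref{eq:false} holds for all $\lambda,y>0$, then $\alpha_k=1$ for some $k$.
\end{proposition}

\begin{proof}
For $\lambda=1$, \eqref{eq:false} gives $Y$ an exponential tail, so
$\kappa_2=\operatorname{Var}Y<\infty$. For integer $\lambda$, $Y$ is distributed
as a sum of $\lambda$ independent copies of this variable. Letting
$\lambda\to\infty$, the central limit theorem gives
$P(W\ge\kappa_1\sqrt{2y/\kappa_2})\le e^{-y}$, where $W$ is standard normal.
Since $-\log P(W\ge x)\sim x^2/2$, letting $y\to\infty$ yields
$\kappa_1^2\ge\kappa_2$. So the jump distribution has variance zero.
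\end{proof}

\begin{remark}
The published argument minimizes over the Chernoff parameter separately for each
jump size, although one value must serve for all of them. Corollary~3.1 of
\citet{ZW19} contains \eqref{eq:false} and fails with it.
\end{remark}

The application needs only the following bound, which is a standard sub-gamma
computation in the sense of Sect.~2.4 of \citet{BLM13}. An NB variable with mean
$\mu$ and dispersion $\theta$ has generating function
\[
\Bigl(\frac{1-q}{1-qz}\Bigr)^{\theta}
=\exp\Bigl\{\theta\sum_{k\ge1}\frac{q^k}{k}(z^k-1)\Bigr\},
\qquad q=\frac{\mu}{\theta+\mu},\quad |z|<1/q .
\]

\begin{lemma}\label{lem:nb}
Let $Y_1,\ldots,Y_n$ be independent NB variables with dispersion $\theta$ and
means $\mu_i\le M$, and put $Z_i:=\theta(Y_i-\mu_i)/(\theta+\mu_i)$. For
constants $|a_i|\le1$ and $x>0$,
\[
P\Bigl(\frac1n\sum_{i=1}^na_iZ_i\ge x\Bigr)
\le\exp\Bigl\{-\frac{nx^2}{2(M+x)}\Bigr\}.
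\]
The same holds for Poisson variables, with $Z_i:=Y_i-\mu_i$.
\end{lemma}

\begin{proof}
Drop the index, so that $Z=(1-q)(Y-\mu)$, and let $|s|<1$. Then
$qe^{(1-q)|s|}<1$, so the series below converge absolutely. For $j\ge2$,
\[
\sum_{k\ge1}k^{j-1}q^k\le\sum_{k\ge1}k(k+1)\cdots(k+j-2)\,q^k
=\frac{(j-1)!\,q}{(1-q)^j}.
\]
Since $\theta q\le\mu\le M$, it follows that
\[
\log\E e^{sZ}=\theta\sum_{j\ge2}\frac{s^j(1-q)^j}{j!}\sum_{k\ge1}k^{j-1}q^k
\le M\sum_{j\ge2}\frac{|s|^j}{j}\le\frac{Ms^2}{2(1-|s|)}.
\]
In the Poisson case $\log\E e^{sZ}=\mu(e^s-1-s)$ obeys the same bound. Now apply
Markov's inequality to $\exp(s\sum_ia_iZ_i)$ with $s=x/(M+x)$.
\end{proof}

\section{Application}\label{sec4}

\subsection{Application to KKT conditions}

Let $\phi_1,\ldots,\phi_n\in\R^p$, $p\ge2$, be fixed covariate vectors with
$\|\phi_i\|_\infty\le K$. The responses $Y_i$ are independent, with means
$\mu_i=\exp(\phi_i^T\beta^*)$, and are either NB with dispersion $\theta$ or
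Poisson. Up to an additive constant, the average negative log-likelihood is
$\ell(\beta)=\frac1n\sum_i\psi_i(\phi_i^T\beta)$, where
\[
\psi_i(u)=(\theta+Y_i)\log(\theta+e^u)-Y_iu\quad\text{(NB)},\qquad
\psi_i(u)=e^u-Y_iu\quad\text{(Poisson)}.
\]
Write $\dot\ell$ and $\ddot\ell$ for its gradient and Hessian. Let $\hat\beta$
be any minimizer of $\ell(\beta)+\sum_jw_j|\beta_j|$, where the weights are
positive, with extreme values $w_{\min}$ and $w_{\max}$. The
Karush--Kuhn--Tucker (KKT) conditions read
\begin{equation}\label{eq:kkt}
|\dot\ell_j(\hat\beta)|\le w_j,\qquad
\hat\beta_j\,\dot\ell_j(\hat\beta)=-w_j|\hat\beta_j|\qquad(1\le j\le p).
\end{equation}
Fix $\xi>1$, put $\rho:=(\xi-1)/(\xi+1)$, and define the event
$\mathcal E:=\{\|\dot\ell(\beta^*)\|_\infty\le\rho w_{\min}\}$.

\begin{proposition}\label{prop:event}
If $\max_i\mu_i\le M$ and $w_{\min}\ge r\sqrt{(\log p)/n}$ for some $r>0$, then
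\[
P(\mathcal E^c)\le2p^{\,1-\rho^2r^2/(8MK^2)}+e^{-nM/4}.
\]
In particular, for fixed $K,M,\xi$ and $r>K\sqrt{8M}/\rho$, we have
$P(\mathcal E)\to1$ as $n,p\to\infty$.
\end{proposition}

\begin{proof}
We have $\dot\ell(\beta^*)=-\frac1n\sum_iZ_i\phi_i$. Put
$x:=\rho rK^{-1}\sqrt{(\log p)/n}$, so that $\|\dot\ell(\beta^*)\|_\infty>Kx$ on
$\mathcal E^c$. If $x\le3M$, Lemma~\ref{lem:nb} and a union bound give
$P(\mathcal E^c)\le2pe^{-nx^2/(8M)}$, which is the first term. Suppose $x>3M$.
Since $Z_i\ge-M$, we have $|Z_i|\le Z_i+2M$, and so $\mathcal E^c$ forces
$\frac1n\sum_iZ_i>M$. By the lemma this has probability at most $e^{-nM/4}$.
\end{proof}

\subsection{Oracle inequalities for the weighted Lasso}

Let $H:=\{j:\beta_j^*\ne0\}$ and $d^*:=|H|\ge1$. The symmetric Bregman
divergence and the compatibility factor $C$ are defined by
\[
D^s:=(\hat\beta-\beta^*)^T\bigl(\dot\ell(\hat\beta)-\dot\ell(\beta^*)\bigr),
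\qquad
C^2:=\inf_b\frac{d^*\,b^T\ddot\ell(\beta^*)b}{\|b_H\|_1^2},
\]
where $b\ne0$ ranges over the cone
$\|b_{H^c}\|_1\le(\xi w_{\max}/w_{\min})\|b_H\|_1$. One statement covers both
regression models.

\begin{theorem}\label{thm:oracle}
Suppose that $C>0$ and $\tau:=K(\xi+1)d^*w_{\max}^2/(2w_{\min}C^2)<1$. Then, on
$\mathcal E$,
\[
\|\hat\beta-\beta^*\|_1\le\frac1{1-\tau}\cdot
\frac{(\xi+1)d^*w_{\max}^2}{2w_{\min}C^2},\qquad
D^s\le\frac1{1-\tau}\cdot\frac{4\xi^2d^*w_{\max}^2}{(\xi+1)^2C^2}.
\]
\end{theorem}

\begin{proof}
Put $b:=\hat\beta-\beta^*$, $h:=\|b_H\|_1$, $v:=\|b_{H^c}\|_1$ and
$t:=K\|b\|_1$. We may assume $t>0$. By \eqref{eq:kkt},
$b^T\dot\ell(\hat\beta)\le w_{\max}h-w_{\min}v$, and on $\mathcal E$ we have
$-b^T\dot\ell(\beta^*)\le\rho w_{\min}(h+v)$. Adding gives the usual basic
inequality
\begin{equation}\label{eq:basic}
D^s+\frac{2w_{\min}}{\xi+1}\,v\le\frac{2\xi w_{\max}}{\xi+1}\,h .
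\end{equation}

The second derivative $\psi_i''(u)$ equals
$\theta(\theta+Y_i)e^u/(\theta+e^u)^2$ or $e^u$. In both cases
$|(\log\psi_i'')'|\le1$. Since $|\phi_i^Tb|\le t$ and $e^{-t}\le1/(1+t)$,
\[
D^s=\int_0^1b^T\ddot\ell(\beta^*+sb)b\,ds
\ge b^T\ddot\ell(\beta^*)b\int_0^1e^{-st}\,ds
\ge\frac{b^T\ddot\ell(\beta^*)b}{1+t}\ge0 .
\]
Thus \eqref{eq:basic} places $b$ in the cone, and therefore $D^s\ge h^2/L$ with
$L:=(1+t)d^*/C^2$. Add $2w_{\min}h/(\xi+1)\le2w_{\max}h/(\xi+1)$ to
\eqref{eq:basic} to get
\[
\frac{2w_{\min}}{\xi+1}\|b\|_1\le2w_{\max}h-\frac{h^2}{L}\le w_{\max}^2L .
\]
This says that $t\le\tau(1+t)$. Hence $t\le\tau/(1-\tau)$, which is the first
claim. Finally, \eqref{eq:basic} and $h\le\sqrt{LD^s}$ give
$D^s\le4\xi^2w_{\max}^2L/(\xi+1)^2$, and $1+t\le1/(1-\tau)$ gives the second
claim.
\end{proof}

\begin{remark}
Theorems~4.1 and~4.2 of \citet{ZW19} assume $\tau\le1/(ce)$, with $c=2$ for NB
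and $c=1$ for Poisson regression. In place of $1/(1-\tau)$ they have $e^{ca}$,
where $a$ is the smaller root of $ae^{-ca}=\tau$. Since
$e^{ca}(1-\tau)=e^{ca}-a\ge1$, both follow from Theorem~\ref{thm:oracle} and
Proposition~\ref{prop:event}. As in that paper, reading the first bound as
$O_p(d^*w_{\max}^2/w_{\min})$ presupposes $1/C=O_p(1)$.
\end{remark}

\section{Appendix: Proof of Theorem~\ref{thm:char}}\label{sec5}

Assumption~3 says that $G_{A\cup B}=G_AG_B$ for disjoint sets. In particular
$P_0(A\cup B)=P_0(A)P_0(B)$.

\medskip\noindent\textit{Step} 1 (the identity).
Fix $z\in[0,1)$ and put $c:=1-g(z)>0$. If $0<m(B)<\infty$, assumptions~1 and~2
give $0<P_0(B)\le G_B(z)<1$. As $m(B)\to0$, assumption~5 gives
\[
\frac{1-G_B(z)}{1-P_0(B)}=1-\sum_{k\ge1}\frac{P_k(B)}{S_1(B)}z^k
\longrightarrow c,
\]
because the $k$th term is dominated by $z^k$. By assumption~4, $P_0(B)$ and
$G_B(z)$ tend to $1$. Since $-\log u\sim1-u$ as $u\to1$, we also have
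$\log G_B(z)/\log P_0(B)\to c$. So for each $\varepsilon>0$ there is $\delta>0$
such that
\begin{equation}\label{eq:sandwich}
P_0(B)^{c+\varepsilon}\le G_B(z)\le P_0(B)^{c-\varepsilon}
\qquad\text{whenever }0<m(B)<\delta .
\end{equation}
Now let $0<m(A)<\infty$. Cut $A$ by parallel hyperplanes into finitely many
pieces of equal measure less than $\delta$, and multiply the inequalities
\eqref{eq:sandwich} for the pieces:
\[
P_0(A)^{c+\varepsilon}\le G_A(z)\le P_0(A)^{c-\varepsilon}.
\]
Since $\varepsilon$ is arbitrary, \eqref{eq:key} follows.

\medskip\noindent\textit{Step} 2 (the measure).
If $m(A)=0$, then $P_0(A)\ge P_0(A\cup B)\to1$ as $m(B)\to0$ with $B$ disjoint
from $A$. Hence $P_0(A)=1$, and \eqref{eq:key} holds for null sets too.

On $\mathcal A_0$ the function $\nu:=-\log P_0$ is finite, non-negative and
finitely additive. It vanishes on null sets and tends to $0$ with $m$. If
$A\in\mathcal A_0$ is the disjoint union of $A_1,A_2,\ldots$, then
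$m(\bigcup_{i>n}A_i)\to0$, so
\[
\nu(A)-\sum_{i\le n}\nu(A_i)=\nu\Bigl(\bigcup_{i>n}A_i\Bigr)\longrightarrow0 .
\]
Thus $\nu$ is countably additive on $\mathcal A_0$. The formula
$\nu(A):=\sum_Q\nu(A\cap Q)$, summed over a partition of $\R^d$ into unit cubes,
extends it to an absolutely continuous measure on all measurable sets.

\medskip\noindent\textit{Step} 3 (the coefficients).
For $A\in\mathcal A_0$, identity \eqref{eq:key} now reads
\begin{equation}\label{eq:final}
G_A(z)=e^{-\nu(A)(1-g(z))}\qquad(0\le z<1).
\end{equation}
The coefficient of $z^k$ on the right is the same as in
$e^{-\nu(A)}\prod_{j\le k}\exp(\nu(A)\alpha_jz^j)$. Multiplying out these $k$
exponential series gives \eqref{eq:pmf}.

For a point process and an arbitrary measurable $A$, apply \eqref{eq:final} to
$A_n:=A\cap[-n,n]^d$. We have $\nu(A_n)\uparrow\nu(A)$ and
$N(A_n)\uparrow N(A)$, so $G_{A_n}(z)=\E z^{N(A_n)}\to G_A(z)$ by bounded
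convergence. Hence \eqref{eq:final}, with $e^{-\infty}=0$, holds for $A$, and so
does \eqref{eq:pmf}. \qed

\begin{remark}
On sets of infinite measure the process $N$ is really needed. Take the DCP
family given by $\alpha_1=1$ and a finite $\nu$ with positive density. Take an
ultrafilter that contains the complement of every set in $\mathcal A_0$, and
multiply $G_A(z)$ by $z$ whenever $A$ belongs to it. Nothing changes on
$\mathcal A_0$, and assumptions~2 and~3 hold for all measurable sets. Yet
$P_0(\R^d)=0<P_1(\R^d)$, which is incompatible with \eqref{eq:pmf}.
\end{remark}

\section{Summary and discussion}

The characterization of DCP point processes reduces to the inequality
\eqref{eq:sandwich}, which is preserved by disjoint unions. The geometry of
$\R^d$ serves only to cut sets into small pieces and to exhaust the space, so
the same proof works on any non-atomic $\sigma$-finite measure space. The
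concentration inequality \eqref{eq:false}, which sees the jump distribution only
through its mean, fails as soon as two jump sizes are possible. The oracle
inequalities that were derived from it remain true, and they hold in the whole
range $\tau<1$.

\begin{thebibliography}{99}

\bibitem[Acz\'el(1952)]{Aczel52}
Acz\'el, J. (1952). On composed Poisson distributions, III.
\emph{Acta Math. Acad. Sci. Hungar.} 3, 219--224.

\bibitem[Bach(2010)]{Bach10}
Bach, F. (2010). Self-concordant analysis for logistic regression.
\emph{Electron. J. Stat.} 4, 384--414.

\bibitem[Boucheron et~al.(2013)]{BLM13}
Boucheron, S., Lugosi, G., Massart, P. (2013).
\emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}.
Oxford University Press.

\bibitem[Copeland and Regan(1936)]{CR36}
Copeland, A.~H., Regan, F. (1936). A postulational treatment of the Poisson law.
\emph{Ann. of Math.} 37, 357--362.

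\bibitem[Daley and Vere-Jones(2003)]{DVJ03}
Daley, D.~J., Vere-Jones, D. (2003).
\emph{An Introduction to the Theory of Point Processes}, Vol.~I, 2nd ed.
Springer.

\bibitem[Faury et~al.(2020)]{FACF20}
Faury, L., Abeille, M., Calauz\`enes, C., Fercoq, O. (2020). Improved optimistic
algorithms for logistic bandits. arXiv:2002.07530.

\bibitem[Huang et~al.(2013)]{HSYYZ13}
Huang, J., Sun, T., Ying, Z., Yu, Y., Zhang, C.-H. (2013). Oracle inequalities
for the lasso in the Cox model. \emph{Ann. Statist.} 41, 1142--1165.

\bibitem[Huang and Zhang(2012)]{HZ12}
Huang, J., Zhang, C.-H. (2012). Estimation and selection via absolute penalized
convex minimization and its multistage adaptive applications.
\emph{J. Mach. Learn. Res.} 13, 1839--1864.

\bibitem[J\'anossy et~al.(1950)]{JRA50}
J\'anossy, L., R\'enyi, A., Acz\'el, J. (1950). On composed Poisson
distributions, I. \emph{Acta Math. Acad. Sci. Hungar.} 1, 209--224.

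\bibitem[Kingman(1967)]{Kingman67}
Kingman, J.~F.~C. (1967). Completely random measures.
\emph{Pacific J. Math.} 21, 59--78.

\bibitem[Pr\'ekopa(1957)]{Prekopa57}
Pr\'ekopa, A. (1957). On Poisson and composed Poisson stochastic set functions.
\emph{Studia Math.} 16, 142--155.

\bibitem[Zhang and Jia(2017)]{ZJ17}
Zhang, H., Jia, J. (2017). Elastic-net regularized high-dimensional negative
binomial regression: consistency and weak signal detection. arXiv:1712.03412.

\bibitem[Zhang and Wu(2019)]{ZW19}
Zhang, H., Wu, X. (2019). Compound Poisson point processes, concentration and
oracle inequalities. \emph{J. Inequal. Appl.} 2019, 312. arXiv:1709.04159.
Theorem numbers refer to the arXiv version with this title.

\end{thebibliography}

\end{document}
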